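# The Cost of Cutting Off the LP Solution in Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound algorithms branch only on disjunctions that cut off the current LP solution. Dey, Dubey, Molinaro and Shah showed that, for variable disjunctions, this restriction can make the smallest tree exponentially larger. We ask what it costs for general split disjunctions, and show that the answer depends on how the LP solver breaks ties. On the positive side, suppose that ties are broken lexicographically, or that strong-branching finds a variable with positive product score at the root. Then every tree for a binary integer program can be replaced by one that always cuts off the LP solution and is at most 16 times larger. For mixed-binary programs with $n$ binary variables the factor is $O(n)$. On the negative side, we construct compact mixed-binary programs and two solvers, both returning optimal vertices, such that the smallest tree obeying the restriction has polynomial size under the first solver and size $2^{\Omega(n/\log^2 n)}$ under the second. Finally, under every solver, any variable-branching tree can be replaced by a tree of no larger size that obeys the restriction and branches on no-good inequalities.

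## 1 Introduction

The branch-and-bound method of Land and Doig [14] solves a mixed integer linear program (MILP) by recursively dividing its linear programming (LP) relaxation. At each node an LP solver returns an optimal solution. Unless the node can be pruned, the algorithm picks a disjunction that this solution violates and creates one child for each side. Two modelling choices affect how small the resulting tree can be.

**Which disjunctions are available.** Most implementations branch on a single variable. One can also branch on a *general disjunction* $\langle\pi,x\rangle\le\pi_0\ \vee\ \langle\pi,x\rangle\ge\pi_0+1$ with integer data; see for example [15]. In proof complexity such trees are called stabbing planes proofs [2]. Lower bounds on their size appear in [8, 9, 11, 12].

**Whether the disjunction must cut off the LP solution.** Algorithms impose this requirement, while theoretical work usually drops it; see for example [7, 12]. Basu, Conforti, Di Summa and Jiang [1] call a proof that obeys it *restricted*. They note that, by a cutting-plane example of Owen and Mehrotra [16], the requirement can decide whether a finite proof exists.

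For binary programs, the issue arose in the analysis of full strong-branching by Dey, Dubey, Molinaro and Shah [10]. Using an extended formulation from [3], they give an instance with $2n$ variables that has a tree with $4n+1$ nodes, although every tree that branches only on fractional variables has at least $2^{n+1}-1$ nodes. They also find that about half of the branchings in their optimal trees for packing and covering instances are on integral variables.

A second theme of [10] is the LP solver. An adversarial choice among optimal vertices can mislead a natural branching rule for vertex cover, while their guarantee for strong-branching holds for every solver. More recently, Cheng and Basu [6] showed that small changes in branching scores can change the tree size exponentially. These results concern particular rules. Here we study the best possible tree.

### 1.1 Our contributions

We address two questions:

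- Is the exponential gap of [10] caused by having to cut off the LP solution, or by having to do so with a single variable?
- With general disjunctions, can the LP solver significantly change the size of the best restricted tree?

We know of no earlier simulation or exponential separation between restricted and unrestricted trees with general disjunctions. Our answers connect the two themes of [10].

- **The restriction is cheap under consistent tie-breaking.** With a lexicographic solver, it costs a factor of at most 16 for binary programs and $O(n)$ for mixed-binary programs. The same holds for every solver if some variable has positive strong-branching score at the root, in particular if the root LP has a unique optimum.
- **The restriction can be exponentially costly otherwise.** A solver that chooses freely among optimal vertices can turn a lower bound on depth into a lower bound on size. This gives an instance on which two solvers lead to best restricted trees of size $n^{O(1)}$ and $2^{\Omega(n/\log^2 n)}$.
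- **Variable trees and shallow trees are safe under every solver.** In particular, branching on integral variables can always be replaced, with no increase in size, by branching on violated no-good disjunctions.

Section 2 states the results formally. Sections 3, 4 and 5 contain the proofs.

## 2 Main results

An instance $\mathcal I$ is a program
$$\max\{\langle c,z\rangle:\ z=(x,y)\in P,\ x\in\{0,1\}^n\},$$
where $P\subseteq[0,1]^n\times\mathbb R^d$ is a rational polytope and $c$ is integral. It is *pure* if $d=0$. Its optimal value is $\mathrm{OPT}$, which is $-\infty$ if $\mathcal I$ is infeasible. Functions of $x$ are evaluated at $z$ by ignoring $y$.

A *disjunction* is a pair $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$. Its *slab* is $\{\pi_0<\langle\pi,x\rangle<\pi_0+1\}$, and it *cuts off* the points of its slab. Trees use general disjunctions unless stated otherwise, and $|\mathcal T|$ is the number of nodes of $\mathcal T$. We use the same symbol for a node and its LP feasible region.

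A point of $P$ is *superoptimal* if its objective value exceeds $\mathrm{OPT}$. As in the computation of optimal trees in [10], a node is *pruned* if it has no superoptimal point. A tree *solves* $\mathcal I$ if all its leaves are pruned.

**Definition 1.** A *solver* assigns an optimal solution, called the *LP solution*, to each feasible node LP. A tree is *restricted* for this solver if every internal node is unpruned and its disjunction cuts off its LP solution.

### 2.1 The restriction is cheap under consistent tie-breaking

A solver is *lexicographic* if it always maximizes $(\langle c^1,z\rangle,\dots,\langle c^r,z\rangle)$ lexicographically, for fixed rational vectors $c^1=c,c^2,\dots,c^r$ that span $\mathbb R^{n+d}$.

A variable $x_j$ has *positive score* if each of the fixings $x_j=0$ and $x_j=1$ strictly decreases the root LP value. Equivalently, its product score in [10], with $\epsilon=0$, is positive.

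**Theorem 1.** *Suppose that the solver is lexicographic, or that some variable has positive score. For every tree $\mathcal T$ that solves $\mathcal I$, there is a restricted tree $\mathcal T'$ that solves $\mathcal I$ with*

1. *$|\mathcal T'|\le16|\mathcal T|$, if $\mathcal I$ is pure or infeasible;*
2. *$|\mathcal T'|\le8(n+2)|\mathcal T|$, in general.*

*The encoding length of $\mathcal T'$ is polynomial in those of $\mathcal I$, $\mathcal T$ and the tie-breaking vectors. In item 2, and for infeasible instances, the maximum support size of the disjunctions increases by at most one.*

For vertex cover, Lemma 1 of [10] gives a variable with positive score whenever the root is unpruned. The bad instance of [10] is infeasible. Theorem 1 therefore implies the following.

**Corollary 1.** *For vertex cover and every solver, the smallest restricted tree is at most 16 times larger than the smallest tree. Under a lexicographic solver, the instance of [10, Corollary 1] has a restricted tree of size $O(n)$ whose disjunctions involve at most two variables.*

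Theorem 1 converts a given tree and does not provide an efficient branching rule. Its proof keeps one variable fractional for as long as possible, and uses that variable to tilt each desired hyperplane through the LP solution. The proof is in Section 3.

### 2.2 The restriction is exponentially costly for some solvers

A *linear decision tree* asks questions of the form "is $f(x)>0$?", where $f$ is any real affine function. Put $s=3\lceil\log_2(n+1)\rceil+1$.

**Theorem 2.** *Let $P\subseteq[0,1]^n$ be given by a rational system of inequalities with no integer solution. Let $D$ be the least depth of a linear decision tree that finds a violated inequality for every $x\in\{0,1\}^n$. There is an instance $\mathcal I(P)$, obtained by adding $O(n\log n)$ continuous variables and constraints without changing the projection $P$, and a solver returning only vertices, such that every restricted tree solving $\mathcal I(P)$ has at least $2^{D/s-1}$ leaves.*

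For unrestricted trees, large depth does not imply large size [2]. We use this difference to obtain a separation.

**Corollary 2.** *For infinitely many $n$ there is an infeasible instance $\mathcal I^*$, with $n$ binary variables and encoding length $n^{O(1)}$, such that:*

1. *under every lexicographic solver, some restricted tree of size $n^{O(1)}$ solves $\mathcal I^*$;*
2. *under another solver returning only vertices, every restricted tree solving $\mathcal I^*$ has size $2^{\Omega(n/\log^2n)}$.*

The lower bound allows arbitrary coefficients and supports. Branching on fractional variables never needs more than $2^{n+1}-1$ nodes, so the exponent is optimal up to the factor $\log^2 n$.

The continuous variables serve only to make the returned points vertices. Without them, the same bound holds for a pure instance and a solver that may return non-vertex optima. We do not know whether it holds for pure instances and vertex solvers.

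Theorem 2 and Corollary 2 are proved in Section 4.

### 2.3 Some trees can be simulated under every solver

For a partial 0/1 assignment $\sigma$, let
$$d_\sigma(x)=\sum_{i:\sigma_i=0}x_i+\sum_{i:\sigma_i=1}(1-x_i).$$
We call $d_\sigma\le0\vee d_\sigma\ge1$ a *no-good disjunction*.

**Proposition 1.** *Fix any solver, and let $\mathcal T$ solve $\mathcal I$.*

1. *If $\mathcal T$ branches only on variables, then $\mathcal I$ is solved by a restricted tree of size at most $|\mathcal T|$ that uses only no-good disjunctions.*
2. *If $\mathcal T$ has depth $D$ and all its disjunctions have $\|\pi\|_1\le W$, for an integer $W\ge1$, then $\mathcal I$ is solved by a restricted tree of size at most $(3W+3)^D$.*

By item 1, the instance of [10] cannot give a separation for general disjunctions. By item 2, any instance as in Corollary 2 must require large depth when coefficients are small. The proof is in Section 5.

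## 3 Proof of Theorem 1

We first show that any hyperplane through a fractional LP solution can be approximated by a disjunction that cuts it off.

**Lemma 1.** *Let $N$ be a node whose LP solution $v$ has $0<v_j<1$. Let $f(x)=\langle a,x\rangle+a_0$ satisfy $f(v)=0$, and let $\varepsilon>0$. There is a disjunction $(\rho,\rho_0)$ cutting off $v$ whose children satisfy*
$$N\cap\{f\le-\varepsilon\}\subseteq N^-\subseteq\{f\le\varepsilon\},\qquad N\cap\{f\ge\varepsilon\}\subseteq N^+\subseteq\{f\ge-\varepsilon\}.$$
*Moreover, $\operatorname{supp}\rho\subseteq\operatorname{supp}a\cup\{j\}$ and $\|\rho\|_\infty\le(n+2)\|a\|_\infty/\varepsilon+2$.*

*Proof.* Let $K=(n+2)/\varepsilon$, and round $Ka$ to a nearest integer vector $\rho$. If $\langle\rho,v\rangle$ is an integer, add 1 to $\rho_j$. Now $\langle\rho,v\rangle$ is fractional, and we set $\rho_0=\lfloor\langle\rho,v\rangle\rfloor$. On the unit cube,
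$$|\langle\rho,x-v\rangle-Kf(x)|\le n+1.$$
If $f(x)\le-\varepsilon$, then $\langle\rho,x\rangle\le\langle\rho,v\rangle-1<\rho_0$. If $\langle\rho,x\rangle\le\rho_0$, then $Kf(x)<n+1$, so $f(x)<\varepsilon$. The other child is symmetric. ∎

**Theorem 1 (restated).** *With a lexicographic solver or a variable of positive score, every tree $\mathcal T$ solving $\mathcal I$ can be replaced by a restricted tree of size at most $16|\mathcal T|$ if $\mathcal I$ is pure or infeasible, and at most $8(n+2)|\mathcal T|$ in general, with the stated bounds on encoding length and support.*

*Proof.* We may assume that the root is unpruned. If some $x_j$ has positive score, put $r=1$ and $c^1=c$. Otherwise, use the vectors of the lexicographic solver, and let $x_j$ be fractional in the root LP solution.

Put $G_0=P$. For $1\le k\le r$, let $\gamma_k$ be the maximum of $\langle c^k,z\rangle$ over $G_{k-1}$, and let $G_k$ be the face where it is attained. In both cases, $0<x_j<1$ on $G_r$. For $\alpha\ge0$, define $G_0(\alpha)=P$ and
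$$G_k(\alpha)=\{z\in G_{k-1}:\langle c^k,z\rangle\ge\gamma_k-\alpha\}.$$
Then $G_{k+1}(\alpha)\subseteq G_k\subseteq G_k(\alpha)$. The solver maximizes the $r$ objectives lexicographically, so
$$\text{if a node meets }G_k(\alpha),\text{ then its LP solution lies in }G_k(\alpha).\tag{1}$$

For a leaf $w$ of $\mathcal T$, let $P_w(\eta)$ be the set of points of $P$ that violate each branching constraint of $w$ by at most $\eta$. By compactness, we can fix $\eta\in(0,\frac12)$ such that, for every leaf $w$:

- if $\mathcal I$ is infeasible, then $P_w(\eta)=\emptyset$;
- if $\mathcal I$ is feasible, then $\langle c,z\rangle<\mathrm{OPT}+1$ on $P_w(\eta)$.

We treat the faces $x_j=0$ and $x_j=1$ separately. Write $h=x_j$ for the first and $h=1-x_j$ for the second.

**Step 1: a tree of hyperplanes.** For each face, build an auxiliary binary tree $\mathcal B$ as follows. Replace every disjunction $(\pi,\pi_0)$ of $\mathcal T$ by two successive cuts along hyperplanes $\langle\pi,x\rangle=\theta$ and $\langle\pi,x\rangle=\theta'$, where
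$$\theta-\pi_0\in[\eta/3,2\eta/3],\qquad \pi_0+1-\theta'\in[\eta/3,2\eta/3].$$
The two outer pieces continue with the corresponding subtrees of $\mathcal T$. The middle piece becomes a *middle leaf*. Thus $\mathcal B$ has $|\mathcal T|$ leaves, and its depth is less than $|\mathcal T|$.

Each node $u$ of $\mathcal B$ is described by the closed inequalities $g(x)\le0$ on its path. Define
$$\begin{aligned}\mathrm{In}_u(\delta)&=\{z\in P:h=0,\ g\le-\delta\text{ for all these }g\},\\ \mathrm{Out}_u(\delta)&=\{z\in P:h\le\delta,\ g\le\delta\text{ for all these }g\}.\end{aligned}$$

We choose the thresholds from the root down, each from $2r+3$ equally spaced values in its interval. At $u$, we avoid the minimum and maximum of $\langle\pi,x\rangle$ on each nonempty set $\mathrm{In}_u(0)\cap G_k$, for $0\le k\le r$.

With this choice, every nonempty set $\mathrm{In}_u(0)\cap G_k$ has a point that satisfies all inequalities of $u$ strictly. Indeed, it has a point satisfying the last inequality strictly. By induction, we can move this point slightly toward a point of the parent's set that satisfies the earlier inequalities strictly.

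This property and compactness give a $\delta\in(0,\eta/3)$ such that, for both faces and all $u$ and $k$,
$$\mathrm{In}_u(\delta)\cap G_k\ne\emptyset\quad\text{or}\quad\mathrm{Out}_u(\delta)\cap G_k(\delta)=\emptyset.\tag{2}$$
From now on we write $\mathrm{In}_u$ and $\mathrm{Out}_u$ for the sets with this $\delta$.

Call $u$ *live* if $\mathrm{In}_u\ne\emptyset$. If $u$ is not live, then $\mathrm{Out}_u=\emptyset$ by (2). For live $u$, let $k(u)$ be the largest $k$ such that $\mathrm{In}_u$ meets $G_k$. Then $k(u)<r$, and $\mathrm{Out}_u$ misses $G_{k(u)+1}(\delta)$.

**Step 2: following $\mathcal B$ with restricted branchings.** Let $\Lambda\ge1$ bound the variation of every $\langle c^k,z\rangle$ over $P$. Set
$$\lambda=\frac{\delta}{\Lambda|\mathcal T|},\qquad\varepsilon=\lambda\delta\le\delta/2.$$
All applications of Lemma 1 use this $\varepsilon$. They have the following property, and the symmetric one for $N^+$:

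> (∗) If $v\in G_{k+1}(\alpha)$ and some $p\in N\cap G_k$ has $f(p)\le-\delta$, then $N^-$ meets $G_{k+1}(\alpha+\lambda\Lambda)$.

To see this, take the point $(1-\lambda)v+\lambda p$. It lies in $N\cap G_k$ and has $f\le-\varepsilon$. Its $c^{k+1}$-value is at most $\lambda\Lambda$ below that of $v$.

We now construct nodes $N_u$ of $\mathcal T'$ such that, if $N_u$ has depth $\ell$:

- (a) $h<1$ on $N_u$;
- (b) $\mathrm{In}_u\subseteq N_u\cap\{h=0\}\subseteq\mathrm{Out}_u$;
- (c) if $u$ is live, then $N_u$ meets $G_{k(u)+1}(\ell\lambda\Lambda)$.

The root LP solution $v$ lies in $G_r$. Applying (2) with $k=r$ to the roots of the two auxiliary trees gives $\delta<v_j<1-\delta$. Apply Lemma 1 with $f=x_j-v_j$, and associate the two children with these two roots. Each child contains one face and misses the other, so (a) and (b) hold. Property (c) follows from (∗).

Suppose that $N_u$ has been constructed. We stop if $N_u$ is pruned, if $u$ is not live, or if $u$ is a leaf of $\mathcal B$. Otherwise, let $v$ be the LP solution of $N_u$. By (1) and (c),
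$$v\in G_{k(u)+1}(\ell\lambda\Lambda)\subseteq G_{k(u)+1}(\delta).$$
Hence $v\notin\mathrm{Out}_u$, and (a) and (b) give $0<h(v)<1$.

Let $g=0$ be the hyperplane used at $u$. Apply Lemma 1 with
$$f=g-\kappa h,\qquad\kappa=g(v)/h(v).$$
Consider the child $u'$ given by $g\le0$, and set $N_{u'}=N^-$. The other child is symmetric.

Property (a) is inherited. Property (b) holds because $f=g$ on $\{h=0\}$ and $\varepsilon\le\delta$. If $u'$ is live, then $k(u')\le k(u)$, so $v\in G_{k(u')+1}(\ell\lambda\Lambda)$. Any $p\in\mathrm{In}_{u'}\cap G_{k(u')}$ lies in $N_u$ and has $f(p)\le-\delta$. Thus (∗) gives (c).

The construction stops at no more than $2|\mathcal T|$ nodes.

**Step 3: finishing these nodes.** Let $N_u$ be an unpruned node where we stopped. By (a), its points with $h>0$ lie in the slab $0<x_j<1$. By (b), its superoptimal points with $h=0$ behave as follows.

- If $u$ is not live, there are none.
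- If $u$ is a middle leaf, they lie in the slab of the corresponding disjunction of $\mathcal T$.
- If $u$ corresponds to a leaf $w$ of $\mathcal T$, they lie in $P_w(\eta)$. For infeasible $\mathcal I$ there are none. For pure feasible $\mathcal I$ they lie in the slab of $(c,\mathrm{OPT})$.

Except for the last case with $\mathcal I$ mixed and feasible, two slabs therefore cover all superoptimal points of $N_u$. Branch on one that contains the LP solution, and then on the other in each unpruned child. This gives at most four leaves. For pure or infeasible instances, $\mathcal T'$ has at most $8|\mathcal T|$ leaves, which proves item 1.

Now consider the remaining case. The superoptimal points project to a convex subset of $\mathbb R^n$. By Helly's theorem, we can select at most $n+1$ branching constraints of $w$ that together exclude all of them. Starting at $N_u$, repeat the following until the current node is pruned.

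- If its LP solution has $h>0$, branch on $x_j$. One child is empty. Continue with the other.
- If its LP solution has $h=0$, it violates a selected constraint, by at most $\eta<1$. Branch on the disjunction of that constraint, and continue with the child that satisfies the constraint. The other child misses $\{h=0\}$, so at most one branching on $x_j$ finishes it.

The first operation occurs at most once, and the second at most $n+1$ times. There are thus at most $2n+4$ leaves below $N_u$, which proves item 2. The claim about supports follows from Lemma 1 and the disjunctions used in this step.

**Step 4: encoding length.** Each $\gamma_k$ is attained at a vertex of $P$. Each requirement on $\eta$, and then on $\delta$, concerns feasibility of a linear system of polynomial encoding length in which that parameter appears linearly. Its critical value is therefore an LP optimum. Consequently $\eta$, the thresholds, $\delta$ and $\varepsilon$ can all be chosen with polynomial encoding length.

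By Lemma 1, it remains to bound $|\kappa|$. Let $B\ge1$ bound every $|g|$ on the cube. Suppose that all multipliers used above $u$ have absolute value at most $\bar\kappa$, where $\bar\kappa\ge1$. Each inequality $g'\le0$ of $u$ then satisfies $g'\le\varepsilon+\bar\kappa h$ on $N_u$. Since $v\notin\mathrm{Out}_u$, we must have $h(v)>\delta/(2\bar\kappa)$. The next multiplier therefore satisfies $|\kappa|\le2B\bar\kappa/\delta$. Hence $|\kappa|\le(2B/\delta)^{|\mathcal T|}$ throughout. ∎

## 4 Proof of Theorem 2 and Corollary 2: A bad solver

### 4.1 Proof of Theorem 2

The solver will return a point for which both sides of every violated disjunction remain hard. To make this point a vertex of a small extended formulation, we need it to lie on a coarse grid.

**Fact 1 (Flatness theorem [13]).** *There is a constant $C_0\ge1$ such that, for every nonempty polytope $K\subseteq\mathbb R^k$ without integer points, some primitive $a\in\mathbb Z^k$ satisfies $\max_K\langle a,x\rangle-\min_K\langle a,x\rangle\le C_0k^2$.*

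Let $L$ be the least integer with $2^L>C_0n^2$. A *grid point* is an element of $2^{-L}\mathbb Z^n$.

Beame et al. [2] find a violated inequality of an LP-infeasible system by binary search on a Farkas certificate. We extend this to systems that merely have no grid solution.

**Lemma 2.** *If a finite system of linear inequalities, including $0\le x\le1$, has no grid solution, then a linear decision tree of depth at most $s$ finds a violated inequality for every $x\in\{0,1\}^n$.*

*Proof.* Let $K$ be the solution set. We construct integer affine functions $h_1,\dots,h_n$ and affine spaces
$$A_0=\mathbb R^n,\qquad A_i=A_{i-1}\cap\{h_i=0\},$$
such that $|h_i|<1$ on $K\cap A_{i-1}$. Each $A_i$ will be the image of $\mathbb R^{n-i}\times\{0\}$ under a unimodular affine map.

Such maps preserve the grid. In the corresponding coordinates on $A_{i-1}$, the polytope $2^L(K\cap A_{i-1})$ has no integer point. By Fact 1, $K\cap A_{i-1}$ has width less than 1 in some primitive direction $a$. Take $h_i=\langle a,x\rangle-k$, where $k$ is an integer nearest to the middle of the range of $\langle a,x\rangle$. If $K\cap A_{i-1}$ is empty, any primitive direction will do. Since $a$ is primitive, $A_i$ has the required form.

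The final space $A_n$ is a single integer point. It is a grid point, so it lies outside $K$.

Let $M$ be an integer exceeding every $|h_l|$ on the cube. A 0/1 point $x$ lies in $A_i$ exactly when $\sum_{l\le i}M^lh_l(x)=0$, which takes two questions to test. Binary search thus finds the largest $i$ with $x\in A_i$ in $2\lceil\log_2(n+1)\rceil$ questions. If $i=n$, then $x$ is known and we are done.

Otherwise, one more question determines the sign of $h_{i+1}(x)$. This places $x$ in a known polyhedron $E=A_i\cap\{\pm h_{i+1}\ge1\}$, which is disjoint from $K$. By Helly's theorem, at most $n+1$ inequalities $g_l\le0$ of the system already have no common solution in $E$. By Farkas' lemma, there are $\lambda_l\ge0$ with $\sum_l\lambda_lg_l>0$ on $E$.

Ask whether the first half of this sum is positive at $x$, and continue with a half that is positive. After $\lceil\log_2(n+1)\rceil$ questions, we have an $l$ with $g_l(x)>0$. ∎

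For a polyhedron $R\subseteq\mathbb R^n$, let $D(R)$ be the least depth of a linear decision tree that finds a violated inequality of $P$ for every point of $R\cap\{0,1\}^n$.

**Lemma 3.** *If $D(R)>s$, there is a grid point $v\in P\cap R$ such that, for every disjunction cutting off $v$, both resulting parts $R^-$ and $R^+$ of $R$ satisfy $D(R^\pm)\ge D(R)-s$.*

*Proof.* Suppose not. For every grid point $v\in P\cap R$, choose a disjunction $(\pi^v,\pi^v_0)$ that cuts off $v$, oriented so that
$$D\big(R\cap\{\langle\pi^v,x\rangle\ge\pi^v_0+1\}\big)<D(R)-s.\tag{3}$$
Form a system from the bounds $0\le x\le1$, the inequalities of $P$ and of $R$, and all inequalities $\langle\pi^v,x\rangle\le\pi_0^v$. It has no grid solution, because each $v$ violates its own inequality.

Run the tree of Lemma 2 on a point $x\in R\cap\{0,1\}^n$. If it finds a violated inequality of $P$, stop. Otherwise it finds a $v$ with $\langle\pi^v,x\rangle>\pi_0^v$. Since $x$ is integral, it lies in the polyhedron in (3), and we continue with an optimal decision tree for that polyhedron. The total depth is less than $D(R)$, a contradiction. ∎

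**Theorem 2 (restated).** *There are an instance $\mathcal I(P)$ with $O(n\log n)$ additional continuous variables and constraints, and a vertex solver, for which every restricted tree solving $\mathcal I(P)$ has at least $2^{D/s-1}$ leaves.*

*Proof.* Take the objective to be zero. Write $y_{i,0}=x_i$. For $i\in[n]$ and $k\in[L]$, add a continuous variable $y_{i,k}$ with
$$0\le y_{i,k}\le1,\qquad y_{i,k}\le2y_{i,k-1},\qquad y_{i,k}\le2-2y_{i,k-1}.$$
The resulting polytope $Q$ projects onto $P$.

Lift a grid point of $P$ by setting $y_{i,k}=\min\{2y_{i,k-1},2-2y_{i,k-1}\}$. Then $y_{i,k}\in2^{k-L}\mathbb Z$, so $y_{i,L}\in\{0,1\}$. The tight constraints determine $y_{i,L},y_{i,L-1},\dots,y_{i,0}$ in turn. The lift is therefore a vertex of $Q$, and of every node that contains it.

Consider a node whose branching constraints define $R$. If $D(R)>s$, let the solver return the lift of the point in Lemma 3. At all other feasible nodes, let it return any vertex.

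A node with $D(R)>s$ is LP-feasible and hence unpruned. In a restricted tree, both of its children have $D(R^\pm)\ge D(R)-s$. Since $D(\mathbb R^n)=D$, every leaf has depth at least $D/s-1$. The bound follows. ∎

### 4.2 Proof of Corollary 2

We need a system with a small unrestricted tree and large $D$. As in [2], we use a pebbling formula composed with a gadget.

In the pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors all carry pebbles. A pebble may be removed at any time.

**Fact 2 (Paul, Tarjan and Celoni [17]).** *For infinitely many $m$, there is a directed acyclic graph on $[m]$, with in-degree at most two, that has a vertex $t$ which cannot be pebbled without using $\Omega(m/\log m)$ pebbles simultaneously.*

**The instance.** Put $b=2\lceil\log_2(80m^3)\rceil$. Give each vertex $i$ a block of variables $(\alpha_i,\beta_i)\in\{0,1\}^b\times\{0,1\}^b$. Thus $n=2bm=\Theta(m\log m)$. The *label* of $i$ is $\langle\alpha_i,\beta_i\rangle\bmod2$. Consider the following conditions:

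- for each $i$, if all predecessors of $i$ have label 1, then $i$ has label 1;
- $t$ has label 0.

They are contradictory, and each involves at most three blocks. For every condition, and every assignment $\sigma$ to its blocks that violates it, impose $d_\sigma(x)\ge1$. These $n^{O(1)}$ inequalities define $P\subseteq[0,1]^n$. Let $\mathcal I^*=\mathcal I(P)$.

**Lemma 4.** *Some tree of size $O(m2^{6b})=n^{O(1)}$ solves $\mathcal I^*$.*

*Proof.* Process the vertices $i$ in topological order. For each assignment $\sigma$ to block $i$ with label 0, branch on $d_\sigma\le0\vee d_\sigma\ge1$, and continue in the second child.

In the first child, branch on all of the at most $4b$ variables of the predecessors of $i$. Each resulting node is infeasible. If some predecessor has label 0, an earlier branching constraint is violated. Otherwise, a constraint of $P$ is violated.

At the end, branch on the variables of block $t$. Label 0 violates a branching constraint, and label 1 violates a constraint of $P$. ∎

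The next lemma combines known techniques: the simulation of Raz and McKenzie [18], its version for comparisons of real numbers [4], and the inner-product analysis of [5]. We include a proof of the form we need.

**Lemma 5.** *For this system, $D=\Omega(m)$.*

*Proof.* Let $\Sigma=\mathbb F_2^b\setminus\{0\}$. For $I\subseteq[m]$ and nonempty $A\subseteq\Sigma^I$, write $\mu(A)=|A|/|\Sigma|^{|I|}$. Let $A_{-J}$ be the projection of $A$ that deletes the coordinates in $J$. Projection does not decrease $\mu$.

Call $A$ *$\phi$-spread* if $\mu(A)\ge\phi\,\mu(A_{-i})$ for all $i\in I$. Call it *$\tau$-thick* if every axis-parallel line that meets $A$ contains at least $\tau|\Sigma|$ of its points. We use three observations.

(i) A subset containing at least half of a $\phi$-spread set is $\phi/2$-spread.

(ii) A $\phi$-spread set $A$ has a $\tau$-thick subset containing at least half of its points, where $\tau=\phi/(2m)$. To find it, repeatedly empty a line that violates thickness. Each line is emptied at most once, so at most $\tau|\Sigma|\sum_i|A_{-i}|\le|A|/2$ points are removed.

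(iii) For each $e\in\{0,1\}$, there are random sets $U,V\subseteq\Sigma$ with the following properties. All pairs in $U\times V$ have inner product $e$. Each of $U$ and $V$ misses a given set of density at least $1/(8m^2)$ with probability at most $1/(5m)$.

To prove (iii), let $w$ range over $\mathbb F_2^{b/2-1}$, and put $U_0=\{(1,0,w,\mathbf 0)\}$ and $V_0=\{(e,1,\mathbf 0,w)\}$. Take $U=MU_0$ and $V=(M^{\mathsf T})^{-1}V_0$ for a uniformly random invertible matrix $M$. Two distinct nonzero vectors are mapped to a uniform pair of distinct nonzero vectors. The number of hits in a given set therefore has variance at most its mean, and this mean is at least $2^{b/2-1}/(8m^2)\ge5m$. Chebyshev's inequality gives (iii).

**From linear questions to label queries.** Fix a linear decision tree of depth $D$ for the system. We use it to find a violated condition in an unknown labelling by querying few labels.

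As we descend the tree, we maintain the set $I$ of unqueried vertices and two $1/(2m)$-spread sets $A,B\subseteq\Sigma^I$. Each $\alpha\in A$ and each $\beta\in B$ has a chosen extension $\bar\alpha$ or $\bar\beta$ in $\Sigma^m$. Every pair $(\bar\alpha,\bar\beta)$ reaches the current node and agrees with all queried labels. Initially $A=B=\Sigma^m$.

The next question has the form $f(\bar\alpha)+g(\bar\beta)>0$. Let $f_0$ and $g_0$ be medians of $f$ on $A$ and of $g$ on $B$. If $f_0+g_0>0$, keep the points with $f\ge f_0$ and with $g\ge g_0$. Otherwise, keep those with $f\le f_0$ and with $g\le g_0$. The answer is now determined, and we move to the corresponding child.

By (i) and (ii), we can pass to $1/(8m^2)$-thick subsets $A'$ and $B'$ with
$$\mu(A')\mu(B')\ge\mu(A)\mu(B)/16.$$
Choose $J\subseteq I$ to maximize $m^{-|J|}\mu(A'_{-J})\mu(B'_{-J})$. Comparison with $J\cup\{i\}$ shows that both projections are $1/m$-spread. Comparison with the empty set gives
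$$\mu(A'_{-J})\mu(B'_{-J})\ge m^{|J|}\mu(A')\mu(B').$$

Query the labels in $J$. For each $i\in J$, independently draw sets $U_i,V_i$ from (iii) for the label of $i$. Start from any extension in $A'$ of an element of $A'_{-J}$, and try to change its coordinates $i\in J$, one at a time, to values in $U_i$ while staying in $A'$. By thickness and (iii), this fails with probability at most $1/5$.

By Markov's inequality, more than half of $A'_{-J}$ fails with probability at most $2/5$. The same holds for $B'_{-J}$ and the sets $V_i$. Fix a choice for which at least half of each projection succeeds. Take the successful elements, with the extensions just found, as the new $A$ and $B$. By (i), the invariant is restored.

Each question multiplies $\mu(A)\mu(B)$ by at least $m^{|J|}/64$, and this product never exceeds 1. Hence at most $6D/\log_2m$ labels are queried in total.

At a leaf, all pairs $(\bar\alpha,\bar\beta)$ violate the same inequality $d_\sigma\ge1$. If a block $i$ of $\sigma$ were in $I$, then $\alpha_i$ would be constant on $A$. This contradicts spreadness, since $|\Sigma|>2m$. So the queried labels already violate a condition.

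**From label queries to pebbles.** We now have a decision tree on labels. Consider a node of height $k$, at which the vertices in $S$ are known to have label 1 and those in $T$ label 0. We claim that, given free pebbles on $S$, some vertex of $T\cup\{t\}$ can be pebbled using at most $k+1$ further pebbles.

At a leaf, either $t\in S$ or some vertex of $T$ has all its predecessors in $S$, so the claim holds. At a node that queries $i$, first run the strategy for the answer 0. If it ends by pebbling $i$, keep only that additional pebble and run the strategy for the answer 1. This proves the claim by induction.

At the root, we obtain a pebbling of $t$ with at most $6D/\log_2m+1$ pebbles. Fact 2 gives $D=\Omega(m)$. ∎

**Corollary 2 (restated).** *The smallest restricted tree for $\mathcal I^*$ has size $n^{O(1)}$ under every lexicographic solver, and size $2^{\Omega(n/\log^2n)}$ under some vertex solver.*

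*Proof.* The upper bound follows from Lemma 4 and Theorem 1. Lemma 5 gives $D=\Omega(n/\log n)$, so the lower bound follows from Theorem 2. ∎

## 5 Proof of Proposition 1

Both parts extend a disjunction from a face or slice by adding multiples of its defining equations. This is the device used to lift Chvátal–Gomory cuts in [8, 11]. The following lemma lets us apply the lifted disjunctions in whatever order the solver dictates.

**Lemma 6.** *Suppose that the superoptimal points are covered by finitely many sets $\Gamma$, with positive integer weights $\omega(\Gamma)$. Suppose that each $\Gamma$ lies in the slab of a disjunction such that the sets meeting both of its sides have total weight at most $\omega(\Gamma)-1$. Then, under every solver, a restricted tree with at most $\sum_\Gamma\omega(\Gamma)$ internal nodes solves $\mathcal I$.*

*Proof.* Let $\omega(N)$ be the total weight of the sets that meet a node $N$. If $N$ is unpruned, its LP solution lies in some $\Gamma$. Branch on the disjunction of $\Gamma$. Neither child meets $\Gamma$, so
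$$\omega(N^-)+\omega(N^+)\le\omega(N)-\omega(\Gamma)+(\omega(\Gamma)-1)=\omega(N)-1.$$
By induction, the subtree rooted at $N$ needs at most $\omega(N)$ internal nodes. ∎

**Proposition 1 (restated).** *Under every solver, a variable tree can be replaced by a restricted no-good tree of no larger size. A tree of depth $D$ with $\|\pi\|_1\le W$ can be replaced by a restricted tree of size at most $(3W+3)^D$.*

*Proof.* For item 1, we may assume that $\mathcal T$ never branches on a variable that is already fixed. For an internal node $w$ that branches on $x_i$, let $\Gamma_w$ be the set of points of $w$ with $0<x_i<1$, and give it weight 1. These sets cover the superoptimal points.

Let $\sigma$ be the assignment at the child $w'$ of $w$ with $x_i=0$. On $\Gamma_w$ we have $d_\sigma=x_i\in(0,1)$. If $u$ is in the subtree rooted at $w'$, then $d_\sigma=0$ on $\Gamma_u$. For every other $u$ we have $d_\sigma>0$ on $\Gamma_u$, because some variable fixed by $\sigma$ is fractional or has the opposite value. So no set meets both sides of $d_\sigma\le0\vee d_\sigma\ge1$, and Lemma 6 applies.

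For item 2, assume $D\ge1$. Follow a superoptimal point down $\mathcal T$, and let $\pi^1,\pi^2,\dots$ be the vectors it meets. There is a first $i\le D$ for which $\langle\pi^i,x\rangle$ is fractional. Define the *type* of the point to be $(k_1,\dots,k_i)$, where $k_l=\lfloor\langle\pi^l,x\rangle\rfloor$.

The entries $k_1,\dots,k_{l-1}$ determine $\pi^l$, and then $k_l$ has at most $W+1$ possible values. Give the set of points of each type of length $i$ the weight $3^{i-1}$. Associate with it the disjunction $g\le0\vee g\ge1$, where
$$g(x)=\sum_{l=1}^i(W+1)^{i-l}\big(\langle\pi^l,x\rangle-k_l\big).$$
Points of this type have $0<g<1$.

Each difference in this sum has absolute value at most $W$ on the cube. Thus $g\ge1$ if the first nonzero difference is at least 1, and $g\le-1$ if it is at most $-1$. On a type for which the first $i-1$ differences vanish, $g$ is a constant integer or stays between two consecutive integers.

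The only types that can meet both sides are therefore $(k_1,\dots,k_{l-1},k_l)$ and $(k_1,\dots,k_{l-1},k_l-1)$, with $l<i$. Their total weight is at most
$$2\sum_{l<i}3^{l-1}=3^{i-1}-1.$$
Lemma 6 now gives a restricted tree of size at most
$$1+2\sum_{i=1}^D3^{i-1}(W+1)^i\le(3W+3)^D.\qquad∎$$

## References

[1] A. Basu, M. Conforti, M. Di Summa, H. Jiang. Complexity of branch-and-bound and cutting planes in mixed-integer optimization – II. arXiv:2011.05474.

[2] P. Beame, N. Fleming, R. Impagliazzo, A. Kolokolova, D. Pankratov, T. Pitassi, R. Robere. Stabbing planes. ITCS 2018. arXiv:1710.03219.

[3] M. Bodur, S. Dash, O. Günlük. Cutting planes from extended LP formulations. *Mathematical Programming* 161, 2017.

[4] M. L. Bonet, J. L. Esteban, N. Galesi, J. Johannsen. On the relative complexity of resolution refinements and cutting planes proof systems. *SIAM Journal on Computing* 30, 2000.

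[5] A. Chattopadhyay, M. Koucký, B. Loff, S. Mukhopadhyay. Simulation theorems via pseudo-random properties. *Computational Complexity* 28, 2019.

[6] H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

[7] G. Cornuéjols, Y. Dubey. Branch-and-bound versus lift-and-project relaxations in combinatorial optimization. arXiv:2311.00185.

[8] D. Dadush, S. Tiwari. On the complexity of branching proofs. arXiv:2006.04124.

[9] S. S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. arXiv:2103.09807.

[10] S. S. Dey, Y. Dubey, M. Molinaro, P. Shah. A theoretical and computational analysis of full strong-branching. arXiv:2110.10754.

[11] N. Fleming, M. Göös, R. Impagliazzo, T. Pitassi, R. Robere, L.-Y. Tan, A. Wigderson. On the power and limitations of branch and cut. arXiv:2102.05019.

[12] M. Gläser, M. E. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. arXiv:2308.04320.

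[13] R. Kannan, L. Lovász. Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* 128, 1988.

[14] A. H. Land, A. G. Doig. An automatic method of solving discrete programming problems. *Econometrica* 28, 1960.

[15] A. Mahajan, T. K. Ralphs. Experiments with branching using general disjunctions. In *Operations Research and Cyber-Infrastructure*, Springer, 2009.

[16] J. H. Owen, S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Mathematical Programming* 89, 2001.

[17] W. J. Paul, R. E. Tarjan, J. R. Celoni. Space bounds for a game on graphs. *Mathematical Systems Theory* 10, 1977.

[18] R. Raz, P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica* 19, 1999.
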